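# The Coverage Cost of Growing a Random Forest Localizer on the Calibration Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Amoukou and Brunel localize conformal prediction with the weights of a random forest grown on the $n$ calibration scores, and state that the resulting method, LCP-RF, keeps finite-sample marginal coverage. We show that it does not, and we quantify the loss. For i.i.d. data in dimension $d$ and any forest of $k$ axis-aligned trees with at least $m$ observations per leaf, the loss is at most $11\sqrt{k\log(2dm)/m}$. For Breiman's algorithm, the worst-case loss has exact order $\min\{1,\sqrt{k\log d/m}\}$ in a high-dimensional regime. It suffices that $k$ be at most polynomial in $m$, that $d\ge(km)^7$ and $\log(nd)\ll m\le n^{2/3}$, and that each node examine at least a fixed power of $d$ variables. If moreover $k\log d\gg m$, the coverage can tend to zero, although each tree used alone is asymptotically valid. The distributions that cause this depend on $n$ and have no tied scores. In this case, raising the calibrated level by $\eta$ restores asymptotic validity if $\eta\gg\sqrt{\log d/m}$ and does not if $\eta\ll\sqrt{\log d/m}$.

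## 1 Motivations

A predictive interval is most useful when it widens where the model is unreliable. Finding those regions takes data, and it is tempting to use the same data that calibrate the interval.

Fix a trained model $\widehat\mu$ and a nonconformity score, such as $V=|Y-\widehat\mu(X)|$. Let $Z_i=(X_i,V_i)\in\mathbb R^d\times\mathbb R$, $i\le n+1$, be i.i.d. From the calibration set $\mathcal D_n=\{Z_i\}_{i\le n}$, we want a set $C_V$ with marginal coverage
$$P\big(V_{n+1}\in C_V(X_{n+1})\big)\ge1-\alpha. \tag{1}$$
Localized Conformal Prediction (LCP; Guan, 2023) takes a quantile of the calibration scores, weighted by their proximity to $X_{n+1}$, and adjusts the level of this quantile to obtain (1). Amoukou and Brunel (2023) learn the proximities by fitting a Quantile Regression Forest (Meinshausen, 2006) to $\mathcal D_n$. Their Lemma 4.1 and Theorem 4.2 assert that (1) still holds.

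The proof needs the weights to treat all $n+1$ observations symmetrically, but the forest has seen only $n$ of them. One might expect large leaves to make this harmless, and averaging many trees to help further. Large leaves are indeed enough for one tree. Averaging, however, can remove the randomness of the local ranks while leaving their small overfitting bias in place. The calibration step only compares ranks, so this bias can end up deciding every comparison. We ask how much of (1) survives.

## 2 Related works and contributions

Guan (2023) requires the localizer to depend on the calibration and test data only through their unordered features. Her undercoverage example (Proposition 2.5) concerns the omission of the level adjustment, whereas we keep the adjustment. The finite-sample results of Hore and Barber (2025) and Conrad et al. (2026) concern randomized localization with a given kernel. Cabezas et al. (2024) obtain valid tree-based groups by using separate data.

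It is known that reusing calibration data threatens exchangeability. Craig, Näf and Panigrahi (2026) point out that a learned similarity calls for a further split. Zeng et al. (2025) bound the effect of tuning a score by an empirical process indexed by the tuning parameter. The closest result is due to Kim, O'Hagan and Ročková (2024). They design a single dyadic tree that rarely changes when a point is added, and bound its coverage loss by $2/m$ plus an exponential term. This covers neither the CART criterion nor averaged weights. Wager and Walther (2015) show that leaf averages concentrate uniformly over regular trees. Such concentration does not by itself give coverage, because the local ranks may be closer to one another than the estimation error. We know of no earlier valid finite-sample bound, and no lower bound, for the coverage loss of LCP-RF.

We borrow two ideas. The term of our bound that is free of $k$ is the margin argument for voting classifiers (Schapire et al., 1998; Koltchinskii and Panchenko, 2002). Our comparison of selected variables with tilted ones follows the entropy method for concentration and selection bias (Marton, 1986; Russo and Zou, 2016).

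Our contributions are: (1) a distribution-free coverage bound for LCP-RF, valid for every axis-aligned splitting rule and free of $n$; (2) a matching lower bound for Breiman's forest in high dimension, down to a single tree; (3) the exact limiting coverage in that example, which falls from $1-\alpha$ to $0$ as trees are added; and (4) the scale of level inflation that repairs the method in that regime.

## 3 The forest localizer and its ranks

Let $B_{il}$ be the number of times tree $l\le k$ uses observation $i\le n$. These nonnegative integers are independent of the data and satisfy $\sum_iB_{il}\le n$. This includes the bootstrap, subsampling and no resampling. Each tree makes binary cuts $\{x^{(j)}\le b\}$, chosen by any measurable, possibly randomized rule that depends on $\mathcal D_n$ and $B$.

Write $A_l(x)$ for the leaf of tree $l$ containing $x$. The *weight* of a set in tree $l$ is the sum of the $B_{il}$ over its calibration points. Every leaf must have weight at least $m$.

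Given a test feature $X_{n+1}$ and a trial value $V_{n+1}=v$, we add the test point once to each tree, so that $B_{n+1,l}=1$. The localizer at $X_i$ is
$$\mathcal F_i^v=\frac1k\sum_{l=1}^k\frac{\sum_{j\le n+1}B_{jl}\mathbf 1\{X_j\in A_l(X_i)\}\,\delta_{V_j}}{\sum_{j\le n+1}B_{jl}\mathbf 1\{X_j\in A_l(X_i)\}}.$$
Let $r=\lceil(1-\alpha)(n+1)\rceil$, and let $\mathcal Q(u;\mathcal F)$ denote the $u$-quantile of $\mathcal F$. Among the cumulative weights of the $\mathcal F_i^v$, LCP-RF finds the smallest $\tilde\alpha$ such that $V_i\le\mathcal Q(\tilde\alpha;\mathcal F_i^v)$ for at least $r$ indices. It accepts $v$ if $n+1$ is one of them.

Define the local rank $S_i=\mathcal F_i^v((-\infty,V_i))$. Then $V_i\le\mathcal Q(u;\mathcal F_i^v)$ exactly when $S_i<u$. So $v$ is accepted exactly when $S_{n+1}\le S_{(r)}$, the $r$-th smallest of $S_1,\dots,S_n,+\infty$. We study the sets
$$C_V^\eta(X_{n+1})=\{v:S_{n+1}\le S_{(r)}+\eta\},\qquad\eta\ge0,$$
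and write $\mathrm{cov}_\eta(P)$ for their marginal coverage under the law $P$. LCP-RF is the case $\eta=0$.

It is easier to work without the test point. Put
$$\widehat s(x,v)=\frac1k\sum_{l=1}^k\frac{\sum_{j\le n}B_{jl}\mathbf 1\{X_j\in A_l(x),\,V_j<v\}}{\sum_{j\le n}B_{jl}\mathbf 1\{X_j\in A_l(x)\}},$$
and let $\widehat\tau$ be the $r$-th smallest of $\widehat s(Z_1),\dots,\widehat s(Z_n),+\infty$.

**Lemma 3.1.** *For every $x$ and $\eta\ge0$,*
$$\{v:\widehat s(x,v)\le\widehat\tau+\eta\}\subseteq C_V^\eta(x)\subseteq\{v:\widehat s(x,v)\le\widehat\tau+\eta+2/m\}.$$

All proofs are in the Supplementary Materials.

## 4 Finite-sample marginal coverage

The following guarantee replaces (1).

**Theorem 4.1.** *For every law $P$, every forest as in Section 3 and every $\eta\ge0$,*
$$\mathrm{cov}_\eta(P)\ge1-\alpha-11\sqrt{\frac{\min\{k,\eta^{-2}\}\log(2dm)}{m}}.$$

The difficulty is that $\widehat s$ contains a whole empirical c.d.f. for each leaf. We avoid paying for these functions by revealing the sample in increasing order of score. Once the leaf weights are fixed, the rank of a point depends only on what has already been revealed.

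An elementary example shows that the factor $k$ cannot be dropped, even with one feature.

**Proposition 4.2.** *Let $d=1$, let $V=X$ be uniform on $[0,1]$, and let $6m+2\le\alpha n$. There is a splitting rule with $k=m$ trees, no resampling and leaves of weight at least $m$ for which $\mathrm{cov}_0(P)\le(4m+2)/n$.*

This rule is artificial, so we now turn to the algorithm used in practice.

## 5 Coverage of Breiman's forest

In *Breiman's forest* (Breiman, 2001), the trees are grown independently given the data, each on a bootstrap sample of size $n$. Each node draws $q\le d$ candidate variables uniformly without replacement. A cut on a candidate is admissible if both children have weight at least $m$. The node takes an admissible cut that minimizes the weighted within-child sum of squares of $V$, with ties broken arbitrarily. It becomes a leaf if there is no admissible cut.

### 5.1 A law that equalizes the local ranks

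For $t\in[0,1]$, define a quarter circle $D$ and three related functions:
$$D(t)=\sqrt{\tfrac12-(t-\tfrac12)^2},\qquad p=\frac{1-D'}2,\qquad a(t)=\int_0^tp,\qquad w=p(1-p)=\frac{t(1-t)}{2D^2}.$$
The function $p$ increases from $0$ to $1$. Since $2a=t+\frac12-D$ and $DD'=\frac12-t$, we have $a(1)=\frac12$ and
$$p(t)\,a(t)+(1-p(t))\big(\tfrac12+t-a(t)\big)=\tfrac12. \tag{2}$$
Set
$$\bar w=\int_0^1w,\qquad\gamma=\int_0^1Dw,\qquad H(t)=\frac1{D(t)}\int_0^t(Dw-\gamma),$$
$$L=\Big\lfloor\frac n{3m}\Big\rfloor,\qquad\mu=\frac nL,\qquad\theta=\sqrt{\frac{\log q}{\mu\bar w}}.$$
The function $H$ is smooth and vanishes at $0$ and $1$. Let $\pi_0$ be $p+\theta(H'-2w)$ clipped to $[0,1]$.

**The law $P_n$.** Draw independently a *band* $G$, uniform on $\{0,\dots,L-1\}$, and a *position* $T$, uniform on $[0,1]$. Given these, draw independent Bernoulli$(\pi_0(T))$ bits $\xi_1,\dots,\xi_d$. Put
$$X^{(j)}=\max\{1,G+\xi_j\},\qquad V=1-n^{-2G}(1-n^{-2}T).$$
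The score increases with $G+T$ and has a density given $X$. It is the absolute residual for $Y=V$ and $\widehat\mu=0$.

Here is the intuition. Each tree picks one variable per band, and the corresponding bit sends a point to the upper or the lower of two leaves. Its rank there is about $a(T)$ or $\frac12+T-a(T)$, respectively. By (2), the average over many trees is close to $\frac12$ whatever $T$ is. CART prefers variables that send many calibration points upward, where their ranks are lower. This lowers calibration ranks by order $\theta$ relative to test ranks. The correction $H$ makes the calibration ranks constant in $T$ at this finer scale too. Once the noise $k^{-1/2}$ is much smaller than $\theta$, almost every test point ranks above almost every calibration point.

### 5.2 The lower bound

Fix $\alpha\in(0,1)$, and let $m,k,d,q,\eta$ depend on $n\to\infty$. Write
$$\lambda_n=\frac{k\log q}m.$$

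**Assumption 5.1.** $q\to\infty$ and $\log(nd)=o(m)$.

This allows the usual choices $q\approx\sqrt d$, $q\approx d/3$ and $q=d$.

**Assumption 5.2.** $k\le m^{O(1)}$ and $d\ge(km)^7$.

This makes different trees select different variables. We have not optimized the exponent.

**Assumption 5.3.** $m/n=o(\min\{1,\sqrt{\lambda_n}\})$.

This makes the extreme bands negligible. Under Assumption 5.1 it holds whenever $m\le n^{2/3}$. If $\lambda_n$ stays away from zero, it only asks that $m=o(n)$.

**Theorem 5.4.** *Consider Breiman's forest under Assumptions 5.1–5.3, with $0\le\eta=o(\sqrt{\log q/m})$.*

1. *If $\lambda_n\to0$, then $\mathrm{cov}_\eta(P_n)\le1-\alpha-c_\alpha\sqrt{\lambda_n}$ for large $n$, where $c_\alpha>0$ depends only on $\alpha$.*
2. *If $\lambda_n\to\lambda\in(0,\infty)$, then*
$$\mathrm{cov}_\eta(P_n)\to\int_0^1\Phi\left(\frac{z_\alpha}{\sqrt{t(1-t)}}-\sqrt{\frac{\lambda\,w(t)}{3\bar w}}\right)dt.$$
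*Here $\Phi$ is the standard normal c.d.f., and $z_\alpha$ makes the integral equal to $1-\alpha$ at $\lambda=0$.*
3. *If $\lambda_n\to\infty$, then $\mathrm{cov}_\eta(P_n)\to0$.*

Together, the two theorems determine the worst case.

**Corollary 5.5.** *Consider Breiman's forest under Assumptions 5.1–5.3, with $q\ge d^\beta$ for a fixed $\beta>0$. For large $n$, with constants depending only on $\alpha$ and $\beta$,*
$$\sup_P\big(1-\alpha-\mathrm{cov}_0(P)\big)\asymp\min\Big\{1,\sqrt{\frac{k\log d}m}\Big\}.$$
*Suppose also that $k\log d/m\to\infty$. If $\eta\sqrt{m/\log d}\to\infty$, then $\liminf_n\inf_P\mathrm{cov}_\eta(P)\ge1-\alpha$. If $\eta\sqrt{m/\log d}\to0$, then $\inf_P\mathrm{cov}_\eta(P)\to0$.*

**Remark.** Part 3 applies to $k=m=\lfloor n/\log n\rfloor$ and $q=d=m^{14}$. These values satisfy the conditions that Amoukou and Brunel place on leaf size and number of trees. Their marginal guarantee therefore fails even for very large leaves. We do not contradict their asymptotic theorem, which concerns a fixed law, or their training-conditional theorem, which recalibrates on held-out data.

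## 6 Conclusion

Growing the localizer on the calibration scores costs coverage, and the worst-case cost grows with the number of trees. In the regime of Corollary 5.5, LCP-RF is asymptotically valid uniformly over laws exactly when $k\log d=o(m)$. Beyond this threshold it needs a correction, and a vanishing inflation of the level suffices without splitting the data. Our example is a worst case and does not describe typical datasets. We leave open whether Breiman's algorithm can fail in this way with growing leaves in fixed dimension.

# Supplementary Materials

We use the inequalities of Bernstein and Rosenthal, Hoeffding's lemma, symmetrization and contraction (see Boucheron et al., 2013), and three standard facts.

- **(F1)** If $M$ variables each satisfy $Ee^{uY}\le e^{u^2\sigma^2/2}$ for all $u$, their expected maximum is at most $\sigma\sqrt{2\log M}$.
- **(F2)** If a function $\Psi$ of independent inputs changes by at most $c_i$ with input $i$, then $Ee^{u(\Psi-E\Psi)}\le e^{u^2\sum c_i^2/8}$. This is McDiarmid's inequality.
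- **(F3)** For i.i.d. pairs $(W_i,Y_i)$, the expected supremum over $y$ of the absolute deviation of $\sum_{i\le n}W_i\mathbf 1\{Y_i\le y\}$ from its mean is at most $4\sqrt{nEW_1^2}$. This follows from symmetrization and Doob's $L^2$ inequality.

## A Proof of Lemma 3.1

Adding the test point changes a ratio $R/N$ in its leaf to $R/(N+1)$ or $(R+1)/(N+1)$, and leaves the other ratios unchanged. Hence $|S_i-\widehat s(Z_i)|\le1/m$ for all $i\le n+1$. This gives the second inclusion.

Let $R_l/N_l$ be the term of tree $l$ in $\widehat s(x,v)$. Then $S_{n+1}=\widehat s(x,v)-\Delta$, where
$$\Delta=\frac1k\sum_l\frac{R_l}{N_l(N_l+1)}.$$
The ratio of a calibration point $i$ decreases in tree $l$ only if $X_i\in A_l(x)$ and $V_i\le v$. Its numerator is then at most $R_l$. So $S_i\ge\widehat s(Z_i)-\Delta$ for every $i$, and $S_{(r)}\ge\widehat\tau-\Delta$. This gives the first inclusion. ∎

## B Proof of Theorem 4.1

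We may assume $r\le n$. At least a fraction $1-\alpha$ of the calibration points then satisfy $\widehat s\le\widehat\tau$. By Lemma 3.1, it suffices to bound $P(\widehat s(Z_{n+1})\le\widehat\tau+\eta)$ from below.

**Counting trees.** A tree has at most $\ell=\lfloor n/m\rfloor$ leaves, and $n/\ell\le2m$. The number of vectors of $\ell$ nonnegative integers with sum at most $2n$ is
$$M=\binom{2n+\ell}{\ell}\le(5em)^\ell.$$
Fix at most $2n$ points. The partition that a tree induces on them is determined by its shape, its cut variables and the number of these points in each leaf. Indeed, the leaf counts give the size of every left child, and the cuts on one variable are nested. So there are at most $(4d)^\ell M$ partitions. We will use
$$\log\big((4d)^\ell M^3\big)\le14\,\ell\log(2dm). \tag{3}$$

**The bound with $k$.** It suffices to treat $\eta=0$. Draw $2n$ i.i.d. points and list them as $z_1,\dots,z_{2n}$, with scores $v_1\le\dots\le v_{2n}$. Give them labels $\iota(1),\dots,\iota(2n)$ by an independent uniform permutation. The labels at most $n$ form the calibration set, and the others are test points. Let $\sigma_t=1$ if $\iota(t)\le n$, and $\sigma_t=-1$ otherwise. Then
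$$1-\alpha-\mathrm{cov}_0(P)\le\frac1nE\sum_{t=1}^{2n}\sigma_t\mathbf 1\{\widehat s(z_t)\le\widehat\tau\}. \tag{4}$$
Condition on $z_1,\dots,z_{2n}$ and $B$. In this argument, set $B_{il}=0$ for all $i>n$.

A *code* specifies three things for each tree:

- a partition as above;
- positive integer denominators for its leaves, with sum at most $n$;
- one leaf, and one integer numerator between $0$ and the denominator of that leaf.

The last choice has at most $n+\ell\le M$ possibilities. By (3), the logarithm of the number of codes is at most $14k\ell\log(2dm)$.

Fix a code. Let $\tau$ be the average of its $k$ chosen fractions, and let $N_l(t)$ be the denominator of the leaf of $z_t$ in tree $l$. Write $u\sim_lt$ when $z_u$ is in that leaf. Define
$$h_t=\mathbf 1\Big\{\frac1k\sum_l\frac1{N_l(t)}\sum_{u\sim_lt,\ v_u<v_t}B_{\iota(u),l}\le\tau\Big\}.$$
The indicators in (4) equal $(h_t)$ for some code. For each fixed code, $h_t$ is determined by $\iota(1),\dots,\iota(t-1)$.

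Let $\bar\sigma_t$ be the conditional mean of $\sigma_t$ given these earlier labels. Then $\sum_t(\sigma_t-\bar\sigma_t)h_t$ is a sum of martingale differences, each with conditional range at most $2$. By Hoeffding's lemma and (F1), its expected maximum over codes is at most $\sqrt{56\,nk\ell\log(2dm)}$.

Also, $\bar\sigma_t$ is the average of $\sigma_t,\dots,\sigma_{2n}$, which are centered and negatively correlated. Hence $E|\bar\sigma_t|\le(2n-t+1)^{-1/2}$ and $\sum_tE|\bar\sigma_t|\le2\sqrt{2n}$. So (4) is at most
$$\sqrt{56\,k\log(2dm)/m}+\sqrt{8/n}\le11\sqrt{k\log(2dm)/m}.$$

**The bound with $\eta>0$.** Let $\mathcal H$ consist of the functions $(x,v)\mapsto\mathbf 1\{v>b_{A(x)}\}$, over all trees with at most $\ell$ leaves and all leaf thresholds $b_A\in[-\infty,\infty]$. On $n$ points, such a function is determined by the partition and the number of ones in each leaf. There are thus at most $(4d)^\ell M^2$ patterns. Center their values at $\pm\frac12$. By (F1) and (3), the Rademacher complexity of $\mathcal H$ is at most $\sqrt{7\log(2dm)/m}$.

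Both $\widehat s$ and the constant $\widehat\tau$ lie in the convex hull of $\mathcal H$. For $\widehat s$, draw a tree uniformly, and draw each threshold from the weighted scores of its leaf.

Let $\phi(u)=\min\{1,u_+/\eta\}$. The calibration average of $\phi(\widehat s-\widehat\tau)$ is at most $\alpha$. Symmetrization and contraction, applied to differences of two elements of the convex hull, give
$$P\big(\widehat s(Z_{n+1})>\widehat\tau+\eta\big)\le E\phi\big(\widehat s(Z_{n+1})-\widehat\tau\big)\le\alpha+\frac4\eta\sqrt{\frac{7\log(2dm)}m}.$$
Since $4\sqrt7<11$, the theorem follows. ∎

## C Proof of Proposition 4.2

Tree $l\le m$ cuts between the order statistics $X_{(i)}$ and $X_{(i+1)}$ for every $i\equiv l\pmod m$ with $m\le i\le n-m$. It places the threshold at the fraction $1-1/n$ of the gap.

Call $i$ central if $2m<i\le n-2m$. A central point always lies in a leaf of size $m$, and it takes each position in that leaf once across the trees. Its value of $\widehat s$ is therefore $(m-1)/(2m)$.

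Except with probability $(4m+1)/(n+1)+1/n$ or less, the test point falls in the first fraction $1-1/n$ of the gap following a central point. It then shares all its leaves with that point, so
$$S_{n+1}=\frac1m\sum_{R=1}^m\frac R{m+1}=\frac12.$$
At most $2m$ calibration points share a leaf with it. At least $n-6m\ge r$ of the $S_i$ thus equal $(m-1)/(2m)<\frac12$, and the test point is not covered. ∎

## D Proof of Theorem 5.4

Put $\rho_n=\theta\sqrt k$ and $\kappa=k\log q$. The assumptions give
$$\mu\sim3m,\qquad\theta\to0,\qquad m^{-1/2}=o(\theta),\qquad\rho_n^2\sim\frac{\lambda_n}{3\bar w},\qquad\frac1L=o(\min\{1,\rho_n\}).$$
Throughout, $n$ is large and all estimates are uniform over bands and trees. Observation $i$ has band $G_i$, position $T_i$ and bits $\xi_{ij}$. Let $I_g=\{i\le n:G_i=g\}$.

We first identify the trees. We then replace the selected bits by independent ones, which lets us compute the calibration ranks and the test ranks.

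### D.1 The shape of the trees

Draw in advance the candidate set $\mathcal J_{gl}$ for the $g$-th node on the rightmost branch of tree $l$.

**Lemma D.1.** *On an event $\mathcal R$ of probability at least $1-e^{-cm}$, determined by the data and $B$, every tree has exactly $L-1$ cuts, all on its rightmost branch. The $g$-th cut of tree $l$ is $\{X^{(J_{gl})}\le g\}$, where*
$$J_{gl}\in\arg\max_{j\in\mathcal J_{gl}}\sum_{i\in I_g}B_{il}\xi_{ij}. \tag{5}$$

*Proof.* Take a set of observations of probability at most $1/L$. Apply Bernstein's inequality to the sample and then to the bootstrap. The weight of the set is within $\mu/100$ of its mean, except with probability $4e^{-c\mu}$. Since $\log(Lkd^2)=o(m)$, a union bound gives an event $\mathcal R$ on which, in every tree and band:

- the band has weight between $0.99\mu$ and $1.01\mu$;
- its parts $\{\xi_j=0\}$ and $\{\xi_j=1\}$ have weights between $0.48\mu$ and $0.52\mu$, for every $j$;
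- its part $\{\xi_j=1,\xi_{j'}=0\}$ has weight at most $0.26\mu<m$, for all $j,j'$.

We show by induction that node $g$ contains all bands from $g$ upward, together with the points of band $g-1$ whose selected bit is $1$. For $g=1$, it contains all of band $0$ instead. Let $M\ge0.48\mu$ be the weight coming from band $g-1$.

Consider a cut $\{X^{(j)}\le b\}$ at node $g\le L-1$, where we may take $b$ to be an integer. If $b<g$, it is inadmissible by the third property. If $b=g$, it is admissible, and its left weight is
$$N=M+\sum_{i\in I_g}B_{il}(1-\xi_{ij})\le2\mu.$$
If $b>g$, its left weight is strictly larger than all of these.

CART maximizes the sum, over the two children, of the weight times the squared mean response. Its choice is invariant under invertible affine maps of the response, so we use $n^{2(g-1)}(1-V)$. This lies in $[0,1]$ and is within $n^{-2}$ of the indicator of band $g-1$. For $b\ge g$, the criterion is therefore within $2/n$ of $M^2/N$. Raising $N$ by at least one from its minimum lowers $M^2/N$ by at least $1/20>4/n$. So CART minimizes $N$, which gives (5) and the description of node $g+1$.

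In the left child, every further cut has a side contained in a set of the third type, so no cut is admissible. The same holds at node $L$. ∎

Outside $\mathcal R$, define $J_{gl}$ as the smallest maximizer in (5).

### D.2 Selection acts as an exponential tilt

Fix a band $1\le g\le L-1$, and drop $g$ from $I_g$, $J_{gl}$ and $\mathcal J_{gl}$. Let $\mathcal G$ be generated by the calibration bands and positions, by $B$, and by the candidate sets. Define
$$\varphi(\pi,x)=\frac{\pi e^x}{1-\pi+\pi e^x}=\pi+x\pi(1-\pi)+O(x^2).$$
This function is nondecreasing and $1$-Lipschitz in $x$.

Let $\Xi=(\xi_{iJ_l})_{i\in I,\,l\le k}$ be the matrix of selected bits. Given $\mathcal G$, let $\tilde\Xi$ have independent Bernoulli entries with means $\varphi(\pi_0(T_i),\theta B_{il})$.

**Lemma D.2.** *There are events $\Omega_g\subseteq\Omega'_g$, with $\Omega_g'\in\mathcal G$ and $P(\Omega_g^c)=O(1/m)$, that have the following properties.*

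- *On $\Omega'_g$, $|I|\le2\mu$ and $\sum_{i\in I}B_{il}^3\le6\mu$ for every $l$.*
- *On $\Omega_g$, the variables $J_1,\dots,J_k$ are distinct.*
- *Let $\Psi\ge0$ be a $\mathcal G$-measurable function of a binary matrix. Suppose that on $\Omega_g'$ it has bounded differences, in the entries or in the rows, whose squares sum to $O(1/\kappa)$. Then*
$$E[\mathbf 1_{\Omega_g}\Psi(\Xi)]\le E\Psi(\tilde\Xi)+o(1).$$

*Proof.* **Step 1: the bootstrap counts.** Let $\Omega'_g$ be the event that $\big||I|-\mu\big|\le\mu^{2/3}$, that $\sum_IB_{il}^3\le6\mu$ for all $l$, and that
$$\Big|\frac1\mu\sum_IB_{il}^2w(T_i)-2\bar w\Big|\le m^{-1/4},\qquad\Big|\frac1\mu\sum_I(B_{il}+B_{il'})^2w(T_i)-6\bar w\Big|\le m^{-1/4}$$
for all $l$ and all $l'\ne l$.

Given $I$, the density of $(B_{il})_{i\in I}$ relative to independent Poisson$(1)$ variables is
$$P\Big(\mathrm{Poi}(n-|I|)=n-\sum_IB_{il}\Big)\Big/P(\mathrm{Poi}(n)=n).$$
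By Stirling's formula, it is bounded when $|I|\le n/2$. Independent Poisson counts satisfy $EB^2=2$, $EB^3=5$ and $E(B+B')^2=6$. Each condition involves at most two trees, so Rosenthal's inequality shows that it fails with probability $O(m^{-s})$ for every fixed $s$. As $k\le m^{O(1)}$, the event $\Omega_g'$ fails with probability $O(1/m)$.

For a column $\xi\in\{0,1\}^I$, put
$$Y_l(\xi)=\theta\sum_IB_{il}(\xi_i-\pi_0(T_i)).$$
By (5), $J_l$ maximizes $Y_l(\xi_{\cdot j})$ over $j\in\mathcal J_l$. Call the maximum $Y_l^*$.

Given $\mathcal G$, the columns $\xi_{\cdot j}$ are i.i.d. Expand their Bernoulli log moment generating functions, and use $\theta^2\mu\bar w=\log q$. The remainders sum to $O(\theta^3\mu)=o(\log q)$. On $\Omega'_g$, for fixed $u$ and one column, this gives
$$\Lambda_l(u):=\log E[e^{uY_l}\mid\mathcal G]=(u^2+o(1))\log q,\qquad\log E[e^{u(Y_l+Y_{l'})}\mid\mathcal G]=(3u^2+o(1))\log q. \tag{6}$$

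**Step 2: the maxima are large.** Fix $\delta\in(0,1)$ and let $u=1-\delta/4$. Under the column law tilted by $e^{uY_l}$, the variable $Y_l$ has mean $(2u+o(1))\log q$ and variance $O(\log q)$. So it equals $(2u+o(1))\log q$ with tilted probability at least $1/2$. Undoing the tilt,
$$P\big(Y_l\ge(2-\delta)\log q\mid\mathcal G\big)\ge q^{-u^2-o(1)}.$$
Therefore, on $\Omega_g'$,
$$P\big(Y_l^*<(2-\delta)\log q\mid\mathcal G\big)\le\exp(-q^{\delta/4}). \tag{7}$$
Comparison with a single candidate also gives $E[(Y_l^*)_-\mid\mathcal G]=O(\sqrt{\log q})$. Since $\delta$ is arbitrary, the variable $\mathcal L=\sum_l(\log q+\Lambda_l(1)-Y_l^*)$ satisfies
$$E[\mathbf 1_{\Omega'_g}\mathcal L_+]=o(\kappa). \tag{8}$$

**Step 3: the selected variables are distinct.** Let $\Omega_g$ be the part of $\Omega_g'$ on which they are distinct.

Suppose first that $q\le(km)^4$. For $l\ne l'$, $J_l$ is independent of $\mathcal J_{l'}$. A repetition therefore has probability at most $k^2q/d\le m^{-3}$.

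Suppose now that $q>(km)^4$. By (7), all the $Y_l^*$ are at least $1.98\log q$, except with probability $O(1/m)$. A repetition then needs a common candidate with $Y_l+Y_{l'}\ge3.96\log q$. By (6) with $u=2/3$, a given column has this property with probability at most $q^{-1.3}$ on $\Omega'_g$. Two trees share $q^2/d$ candidates on average. The total probability is at most $k^2q^{0.7}/d\le k^2d^{-0.3}\le m^{-2}$.

**Step 4: change of measure.** For any $\mathcal G$-measurable function $F\ge0$ of the matrix,
$$E[\mathbf 1_{\Omega_g}e^{-\mathcal L}F(\Xi)\mid\mathcal G]\le E[F(\tilde\Xi)\mid\mathcal G].$$
To see this, sum over the at most $q^k$ tuples $(j_1,\dots,j_k)$ of distinct candidates, and discard the requirement that the tuple be the selected one. The columns of a fixed tuple are independent. The product $\prod_le^{Y_l(\xi_{\cdot j_l})-\Lambda_l(1)}$ is the density of the law of $\tilde\Xi$ relative to theirs. Each tuple thus contributes at most $q^{-k}E[F(\tilde\Xi)\mid\mathcal G]$.

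Let $\tilde\Psi=E[\Psi(\tilde\Xi)\mid\mathcal G]$, and take $F=\exp\{\delta\kappa(\Psi-\tilde\Psi)-C\delta^2\kappa\}$. For a suitable $C$, (F2) shows that the right side is at most $1$ on $\Omega'_g$. Using $x\le e^x$, we obtain
$$E[\mathbf 1_{\Omega_g}\Psi(\Xi)]\le E\Psi(\tilde\Xi)+C\delta+\frac{1+E[\mathbf 1_{\Omega_g'}\mathcal L_+]}{\delta\kappa}.$$
Apply (8), and then let $\delta\to0$. ∎

### D.3 Calibration ranks and test ranks

Let $a_n=a+\theta H$, so that $a_n(1)=\frac12$. Define
$$s(t,u)=u\,a_n(t)+(1-u)\big(\tfrac12+t-a_n(t)\big).$$
By (2),
$$s(t,u)=\tfrac12-\theta HD'-(D-2\theta H)(u-p), \tag{9}$$
with all functions evaluated at $t$. The factor $D-2\theta H$ lies in $[0.4,1]$.

For $B^\circ\sim\mathrm{Poi}(1)$, put $\pi_1(t)=E\varphi(\pi_0(t),\theta B^\circ)$. Uniformly in $t$,
$$\pi_0\le\pi_1=\pi_0+\theta w+O(\theta^2). \tag{10}$$
For $b\in\{0,1\}$, let $W_b=s(T,K_b/k)$, where $T$ is uniform and $K_b\mid T\sim\mathrm{Bin}(k,\pi_b(T))$. Let $F_b$ be the c.d.f. of $W_b$.

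For a point of band $g$, write $\bar\xi=k^{-1}\sum_l\xi_{J_{gl}}$. Define
$$\mathcal E_g=\sup|\widehat s-s(T,\bar\xi)|,\qquad\nu_g=\frac1\mu\sum_{i\in I_g}\delta_{s(T_i,\bar\xi_i)}.$$
The supremum runs over all positions and bit vectors in band $g$, and $\mathcal E_g\le2$.

On $\Omega_g$, the selected variables are distinct. So, given the calibration data and the forest, a test point of band $g$ has $s(T,\bar\xi)$ distributed as $W_0$. The next lemma shows that the calibration points follow $W_1$ instead.

**Lemma D.3.** *For $2\le g\le L-2$:*

(a) *$E\mathcal E_g=o(\theta)$.*

(b) *If $|f_n|\le1$ and $f_n$ is $\theta^{-1}$-Lipschitz, then $E|\int f_n\,d\nu_g-Ef_n(W_1)|\to0$.*

(c) *If $\lambda_n\to0$, then $E\sup_y|\nu_g((-\infty,y])-F_1(y)|=o(\rho_n)$.*

*Proof.* **A Poisson coupling.** For each tree, draw an infinite sequence of independent uniform indices in $\{1,\dots,n\}$. Let $B$ count the first $n$ draws, and let $B^\circ$ count an independent $\mathrm{Poi}(n)$ number of initial draws. The $B^\circ_{il}$ are independent Poisson$(1)$ variables, and
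$$E|B_{il}-B_{il}^\circ|\le n^{-1/2},\qquad E(B_{il}-B_{il}^\circ)^2\le2n^{-1/2}.$$
Generate $\tilde\xi_{il}$ and its analogue $\xi_{il}^\circ$, which uses $B^\circ$, from the same uniform variable. Given the bands and positions, the Lipschitz property of $\varphi$ and Cauchy–Schwarz yield
$$P(\tilde\xi_{il}\ne\xi_{il}^\circ)\le\theta n^{-1/2},\qquad E|B_{il}\tilde\xi_{il}-B_{il}^\circ\xi_{il}^\circ|\le n^{-1/2}+2\theta n^{-1/4}=o(\theta). \tag{11}$$
In the Poisson model, the $n$ observations, with their counts and bits, are i.i.d.

**(a)** For $1\le g\le L-1$, define
$$\widehat a_{gl}(t)=\frac1\mu\sum_{I_g}B_{il}\xi_{iJ_{gl}}\mathbf 1\{T_i<t\},\qquad\widehat e_{gl}(t)=\frac1\mu\sum_{I_g}B_{il}\mathbf 1\{T_i<t\},$$
$$\Delta_{gl}=\sup_t|\widehat a_{gl}(t)-a_n(t)|+\sup_t|\widehat e_{gl}(t)-t|.$$
In the Poisson model, $\widehat e_{gl}(t)$ has mean $t$, and $\widehat a_{gl}(t)$ has mean
$$\int_0^t(\pi_0+2\theta w)+O(\theta^2)=a_n(t)+o(\theta).$$
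The last equality holds because clipping changes $\pi_0$ by $O(\theta)$ on a set of vanishing measure. By (F3), the expected uniform deviations from these means are $O(m^{-1/2})=o(\theta)$.

View $\Psi=(k\theta)^{-1}\sum_l\Delta_{gl}$ as a function of the selected bits. By (11), $E\Psi(\tilde\Xi)\to0$. Entry $(i,l)$ changes $\Psi$ by at most $B_{il}/(\mu k\theta)$. On $\Omega'_g$, the squares of these differences sum to at most $6\bar w/\kappa$. Lemma D.2 gives
$$E\Big[\mathbf 1_{\Omega_g}\frac1k\sum_l\Delta_{gl}\Big]=o(\theta). \tag{12}$$

Now let $2\le g\le L-2$, and write $\widehat b=\widehat e-\widehat a$. On $\mathcal R$, a point of band $g$ at position $t$ has, in tree $l$, the rank
$$\frac{\widehat a_{gl}(t)}{\widehat a_{gl}(1)+\widehat b_{g+1,l}(1)}\qquad\text{or}\qquad\frac{\widehat a_{g-1,l}(1)+\widehat b_{gl}(t)}{\widehat a_{g-1,l}(1)+\widehat b_{gl}(1)},$$
according as its selected bit is $1$ or $0$. The denominators are at least $m/\mu\ge1/4$. These ranks therefore differ from $a_n(t)$ and $\frac12+t-a_n(t)$, respectively, by at most $C(\Delta_{g-1,l}+\Delta_{gl}+\Delta_{g+1,l})$. Average over $l$ and use (12). The complement of $\mathcal R\cap\Omega_{g-1}\cap\Omega_g\cap\Omega_{g+1}$ contributes $O(1/m)=o(\theta)$.

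**(b)** Take $\Psi=|\int f_n\,d\nu_g-Ef_n(W_1)|$. Its mean in the Poisson model is $O(m^{-1/2})$. By (11), passing to $\tilde\Xi$ costs at most $n^{-1/2}$. An entry changes $\Psi$ by at most $1/(\mu k\theta)$, so Lemma D.2 applies. The complement of $\Omega_g$ contributes at most
$$E\big[(1+|I_g|/\mu)\mathbf 1_{\Omega_g^c}\big]=O(1/m),$$
because $|I_g|$ has an exponentially small tail beyond $2\mu$.

**(c)** Take $\Psi=\rho_n^{-1}\sup_y|\nu_g((-\infty,y])-F_1(y)|$. By (F3), its mean in the Poisson model is $O(m^{-1/2}/\rho_n)=o(1)$. By (11), a row differs between the two models with probability at most $k\theta/\sqrt n=\rho_n\sqrt{k/n}$. This is $o(\rho_n)$, because $k=o(m)$ here. A row changes $\Psi$ by at most $1/(\mu\rho_n)$, and on $\Omega'_g$ the squares sum to at most $2\bar w/\kappa$. So Lemma D.2 applies. The complement of $\Omega_g$ contributes $O(1/(m\rho_n))=o(1)$. ∎

### D.4 Proof of parts 2 and 3

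Here $k\to\infty$ and $\rho_n\to\rho\in(0,\infty]$. For fixed $t\in(0,1)$, clipping eventually has no effect. By (10),
$$\frac{\pi_0-p}\theta\to H'-2w,\qquad\frac{\pi_1-p}\theta\to H'-w.$$
Let $s_0=\frac12+\theta\gamma$, and let $\zeta$ be standard normal and independent of $T$. Put
$$U=D(T)\sqrt{w(T)}\,\zeta=\sqrt{T(1-T)/2}\;\zeta.$$
Use (9), the identity $(DH)'=Dw-\gamma$, and the central limit theorem given $T$. With $1/\infty=0$, they give
$$\frac{W_1-s_0}\theta\Rightarrow\frac U\rho,\qquad\frac{W_0-s_0}\theta\Rightarrow D(T)w(T)+\frac U\rho. \tag{13}$$

The bands $0$, $1$ and $L-1$ have total probability $3/L\to0$. Average Lemma D.3(a) and (b) over the other bands. The empirical law of $(\widehat s(Z_i)-s_0)/\theta$, $i\le n$, then converges weakly in probability to the law of $U/\rho$. The variable $U$ has a continuous, strictly increasing c.d.f., with $(1-\alpha)$-quantile $z_\alpha/\sqrt2$. Hence
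$$(\widehat\tau-s_0)/\theta\to z_\alpha/(\sqrt2\rho)\quad\text{in probability}.$$

By Lemma D.3(a), $(\widehat s(Z_{n+1})-s_0)/\theta$ has the second limit in (13). This limit has no atom at $z_\alpha/(\sqrt2\rho)$. Since $\eta+2/m=o(\theta)$, Lemma 3.1 gives
$$\mathrm{cov}_\eta(P_n)\to P\Big(D(T)w(T)+\frac U\rho\le\frac{z_\alpha}{\sqrt2\rho}\Big).$$
For $\rho=\sqrt{\lambda/(3\bar w)}$, conditioning on $T$ gives the integral in part 2. For $\rho=\infty$, the limit is $P(D(T)w(T)\le0)=0$. ∎

### D.5 Proof of part 1

Now $\rho_n\to0$, and $k$ may stay bounded. We need two estimates for binomial mixtures.

**Lemma D.4.** *Suppose $\rho_n\to0$.*

(a) *For $b\in\{0,1\}$, all $y$ and all $\varepsilon\ge0$, $P(y\le W_b\le y+\varepsilon)\le C(\sqrt k\,\varepsilon+\theta^2)$.*

(b) *$F_1\ge F_0$ everywhere. For each $\delta>0$ there is $c_\delta>0$ such that, for large $n$, $F_1(y)-F_0(y)\ge c_\delta\rho_n$ whenever $\delta\le F_1(y)\le1-\delta$.*

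*Proof.* Write $\mathsf b_k(j;\pi)$ for the binomial probabilities.

**(a)** The probability equals
$$\sum_{j=0}^k\int_0^1\mathsf b_k(j;\pi_b(t))\,\mathbf 1\{y\le s(t,j/k)\le y+\varepsilon\}\,dt.$$
We have $\partial_ts(t,u)=pu+(1-p)(1-u)+O(\theta)$. The main term is at least $\frac12-|u-p|$, and it is also at least $w$.

For each $j$, the set where $|j/k-p(t)|\le\frac14$ is an interval. On it $\partial_ts\ge\frac15$, and Stirling's formula gives $\mathsf b_k\le C(1+\min\{j,k-j\})^{-1/2}$. These intervals contribute at most $C\sqrt k\,\varepsilon$ in total.

For each $t$, Chebyshev's inequality bounds the total mass of the remaining values of $j$ by $C(w+\theta)/k$. Choose a large constant $C_1$. Since $w\ge t(1-t)$, the set $\{w\le C_1\theta\}$ has measure $O(\theta)$, and it contributes $O(\theta^2)$. Its complement is an interval on which $\partial_ts\ge w/2$. There each remaining probability is at most $C\,\partial_ts/k$. By a change of variables, each $j$ contributes at most $C\varepsilon/k$.

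**(b)** By (9), given $T=t$, the event $\{W_b\le y\}$ has the form $\{K_b\ge j(t)\}$. So (10) gives $F_1\ge F_0$. For $1\le j\le k$,
$$\frac{d}{d\pi}P(\mathrm{Bin}(k,\pi)\ge j)=k\,\mathsf b_{k-1}(j-1;\pi).$$
By (10), it suffices to bound this derivative below by $c_\delta\sqrt k$, for $\pi\in[\pi_0(t),\pi_1(t)]$ and $t$ in a suitable interval. The length of the interval and its distance from $\{0,1\}$ must be bounded below in terms of $\delta$.

By (9), $E(W_1-\frac12)^2\le C/k$. Thus $\delta\le F_1(y)\le1-\delta$ forces $|y-\frac12|\le C_\delta/\sqrt k$, and hence $|j(t)-k\pi|\le C_\delta\sqrt k$. If $k\ge k_0(\delta)$, the local de Moivre–Laplace theorem gives the required bound on $[\frac14,\frac34]$.

Suppose $k<k_0(\delta)$. Since $W_1\in[-C\theta,1+C\theta]$, part (a) gives $4\epsilon\le y\le1-4\epsilon$ for some $\epsilon=\epsilon(\delta)>0$. Take the interval $[\epsilon,2\epsilon]$ if $y\le\frac12$, and $[1-2\epsilon,1-\epsilon]$ otherwise. On this interval,
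$$s(t,1)=a(t)+O(\theta)<y<\tfrac12+t-a(t)+O(\theta)=s(t,0).$$
So $1\le j(t)\le k$. The derivative is then at least $\min\{\pi,1-\pi\}^{k_0}$, which suffices because $k<k_0$. ∎

Let $\widehat F$ be the empirical c.d.f. of $\widehat s(Z_1),\dots,\widehat s(Z_n)$. For $2\le g\le L-2$, the contribution of band $g$ to $L\widehat F(y)$ lies between $\nu_g((-\infty,y-\mathcal E_g])$ and $\nu_g((-\infty,y+\mathcal E_g])$. Lemmas D.3(a), D.3(c) and D.4(a), together with $1/L=o(\rho_n)$, give
$$E\sup_y|\widehat F(y)-F_1(y)|=o(\rho_n).$$
Moreover, $\widehat F(\widehat\tau)\ge1-\alpha$ and $\widehat F(\widehat\tau-)\le1-\alpha+1/n$. Any jump of $F_1$ is $O(\theta^2)$. Therefore
$$E|F_1(\widehat\tau)-(1-\alpha)|=o(\rho_n). \tag{14}$$

For the test point, condition on the calibration data and the forest. Since $\sqrt k\,(\eta+2/m+E\mathcal E_g)=o(\rho_n)$, Lemmas 3.1 and D.4(a) give
$$\mathrm{cov}_\eta(P_n)\le EF_0(\widehat\tau)+o(\rho_n).$$
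Take $\delta=\min\{\alpha,1-\alpha\}/2$. By (14), $F_1(\widehat\tau)\in[\delta,1-\delta]$ with probability tending to one. Lemma D.4(b) and (14) now yield
$$\mathrm{cov}_\eta(P_n)\le1-\alpha-(c_\delta-o(1))\rho_n.$$
Since $\rho_n^2\sim\lambda_n/(3\bar w)$, part 1 follows. ∎

## E Proof of Corollary 5.5

Since $d\ge m^7$, we have $\log(2dm)\le2\log d$ for large $n$. Theorem 4.1 then gives the upper bound on the loss and the claim for large $\eta$.

We also have $\beta\log d\le\log q\le\log d$. The claim for small $\eta$ is therefore part 3 of Theorem 5.4.

As a function of $\sqrt\lambda$, the integral in part 2 is strictly decreasing and has a negative derivative at zero. It is thus at most $1-\alpha-c'_\alpha\min\{1,\sqrt\lambda\}$ for some $c'_\alpha>0$. Every subsequence of $(\lambda_n)$ has a further subsequence that converges in $[0,\infty]$. Along it, one of the three parts of Theorem 5.4 applies. Hence the loss under $P_n$ is eventually at least $c''_\alpha\min\{1,\sqrt{\lambda_n}\}$, with $c''_\alpha>0$ depending only on $\alpha$. This gives the lower bound. ∎
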